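# Semidefinite Programming with Fixed-Rank Randomized Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized projections onto the Positive Semidefinite (PSD) cone replace an $\mathcal O(n^3)$ eigen-decomposition by products with blocks of $k$ vectors. This paper studies how the rank $k$ affects the number of iterations needed to solve a Semidefinite Program (SDP) with a Lipschitz penalty. We first show that, after shrinking its Ritz values, the randomized projection approximately satisfies the variational inequality of the exact projection, with no assumption of spectral decay. The loss due to the rank is only quartic near a low-rank matrix.

Suppose that the solution has rank at most $k/16$ and that the objective grows at least like the $p$-th power of the distance to it. We give a solver that converges globally to this solution without strict complementarity. For $p>2$ it reaches distance $\delta$ in $\mathcal O(\delta^{1-p}+\delta^{4-2p}/k)$ iterations, independently of $n$. We prove a matching lower bound for randomized methods that apply the constraint map only to rank-$k$ matrices and access the penalty through its proximal map. In this model, for $p>1$, a fixed rank has the same worst-case order of convergence as exact projection if and only if $p\le3$. In particular, semidefinite least squares problems with such a solution and a Lagrange multiplier are solved at the accelerated rate $\mathcal O(1/\delta)$.

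## 1 Introduction

Semidefinite constraints occur throughout control, statistics and combinatorial optimization. Many first-order solvers enforce them by projecting onto the PSD cone at every iteration [2], and for large matrices this step dominates the cost. Jones and Anderson [1] proposed replacing it by a rank-$k$ projection built on the randomized range finder [3]. Their error bounds involve the discarded spectrum of the projected matrix, which need not become small as a solver converges. In their experiments the solver settles in a neighbourhood of the solution, and they leave end-to-end convergence open. We ask whether a fixed rank can give the exact solution, and how many additional iterations it must cost.

We consider the problem
$$
\min_{X\succeq0}\;F(X):=\langle C,X\rangle+\frac\rho2\|X\|_2^2+g(\mathcal AX), \tag{1}
$$
where $\|\cdot\|_2$ is the Frobenius norm, $\rho\ge0$, $\mathcal A$ is linear with operator norm at most one, and $g$ is convex and $R$-Lipschitz. Constraints $\mathcal AX=b$ are included through the exact penalty $g(x)=R\|x-b\|_2$, with $R$ larger than the norm of a Lagrange multiplier. Our main results use the following assumption.

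**Assumption 1.** Problem (1) has a solution $X^*$ of rank at most $r$, with $\|X^*\|_2\le D$ and all nonzero eigenvalues at least $\lambda$. For some $p\ge1$ and $\mu>0$,
$$
F(X)-F(X^*)\ge\mu\min\{\|X-X^*\|_2,D\}^p\qquad\text{for all }X\succeq0. \tag{2}
$$

If $\rho>0$, then (2) holds automatically with $p=2$ and $\mu=\rho/2$. For $k\ge16r$ and $p>2$, in the oracle model and parameter range of Section 5, we show that the optimal number of iterations for reaching distance $\delta$ is
$$
\Theta\left(\frac{R}{\mu\delta^{p-1}}+\frac{R^2}{k\mu^2\lambda^2\delta^{2p-4}}\right). \tag{3}
$$
The first term is needed even with exact projections. The second is the price of the rank, and it has higher order in $1/\delta$ exactly when $p>3$. For the Semidefinite Least Squares (SDLS) problems considered in [1] we have $p=2$. Up to a constant factor, the price is then an additive term independent of the accuracy, and the number of block products per projection grows only logarithmically with $n$ and $1/\delta$.

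Our analysis does not require the computed projection to be close to the exact one. A primal-dual solver needs only the variational inequality of the projection, tested at the solution. We show that a rank-$k$ matrix can nearly satisfy this inequality even when the exact projection has full rank.

Inexact projections have usually been analysed by driving their errors to zero, which may require the rank or the inner work to grow [4, 5]. Conditional gradient solvers use rank-one steps and have objective error $\mathcal O(T^{-1/2})$ after $T$ iterations [6]. Sampling and sliding give trade-offs of the type $T^{-1}+(kT)^{-1/2}$ [7, 8]. Faster low-rank methods are known under complementarity conditions [9, 10, 11], and strict complementarity also makes exact primal-dual iterates identify the rank [12]. Without such conditions, the closest results use weak proximal oracles. These give an unaccelerated linear rate for smooth strongly convex problems [13] and objective error $\mathcal O(1/T)$ for affinely constrained problems such as SDLS [14]. For Problem (1) we obtain the accelerated counterparts of both, the latter being $\mathcal O(1/T^2)$.

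Our shrinkage rule is a variant of the reciprocal thresholding of Liu and Barber [15]. Using exact singular vectors, they bound the defect in the variational inequality by $\mathcal O(r/k)$ times a squared distance. To our knowledge, the quartic bound, its randomized implementation and the trade-off (3) are new. Other borrowed techniques are credited where they are used.

## 2 Notation

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. As in [1], $\|\cdot\|_2$ is the Frobenius or Euclidean norm and $\|\cdot\|_\infty$ is the spectral norm. Scalar functions act on eigenvalues, so $X_+=\max(X,0)$ is the PSD projection. It is non-expansive in $\|\cdot\|_2$. The convex conjugate of $g$ is $g^*$, and $\operatorname{prox}_{h}(v):=\arg\min_y\{h(y)+\frac12\|y-v\|_2^2\}$.

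A PSD matrix $X$ has *type* $(r,\lambda,\omega)$ if, for some $0\le j\le r$, its $j$ largest eigenvalues are at least $\lambda$ and the others sum to at most $\omega$. With a type we associate the function
$$
\tau(d):=\min\{\sqrt r\,d,\;d^2/\lambda\}+\omega. \tag{4}
$$
The solution in Assumption 1 has type $(r,\lambda,0)$. Every PSD matrix $X$ has type $(0,\infty,\operatorname{Tr}X)$.

Arithmetic is exact. In formal statements, constants in $\mathcal O(\cdot)$ depend only on $p$. The notation $\tilde{\mathcal O}(\cdot)$ also hides one logarithm of $n$, of the scalar parameters and of their reciprocals.

## 3 Projecting onto the PSD Cone with Fixed Rank

The exact projection $Z=W_+$ satisfies $\langle W-Z,X-Z\rangle\le0$ for all $X\succeq0$. For an approximate projection $Z$ we call the left-hand side the *defect* at $X$. The algorithms of [1] return $Q(Q^\top WQ)_+Q^\top$, where $Q$ has $k$ orthonormal columns. This can have an arbitrarily large defect.

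**Counterexample 1.** Let $W=aI$ with $a>0$, let $k<n$, and let $X=uu^\top$ for a unit vector $u$ with $Q^\top u=0$. The output $aQQ^\top$ has defect $a$. The matrix $\frac a2QQ^\top$ is further from $W_+$, but its defect is $a-ka^2/4\le1/k$.

Thus shrinking the retained eigenvalues can compensate for the discarded ones. Algorithm 1 shrinks large eigenvalues very little. It uses the scaled matrix $B$ of [1], with the Chebyshev polynomial $\mathsf T_q$ in place of a power.

> **Algorithm 1: Shrunk Randomized PSD Projection**
>
> **Input:** $W\in\mathbb S_n$, rank $k\le n$, degree $q$, and $\alpha>0$ with $W\succeq-\alpha I$.
> **Output:** $Z\succeq0$ of rank at most $k$.
>
> 1. Set $B=(W+\alpha I)/\alpha$ and draw a standard Gaussian $\Omega\in\mathbb R^{n\times k}$.
> 2. Find $Q\in\mathbb R^{n\times k}$ with orthonormal columns whose range contains that of $\mathsf T_q(2B-I)\Omega$.
> 3. Compute $Q^\top WQ=V\operatorname{diag}(\theta_1,\dots,\theta_k)V^\top$ and set $\gamma=\max\{\min_j\theta_j,0\}$.
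> 4. Set $z_j=\theta_j-\gamma^2/(2\theta_j)$ if $\theta_j>0$, and $z_j=0$ otherwise.
> 5. Return $Z=QV\operatorname{diag}(z_1,\dots,z_k)V^\top Q^\top$.

The cost is $\mathcal O(qkn^2)$ operations. We first show that the unshrunk projection captures everything in $W$ above a level set by the smallest Ritz value. The filtering argument is of the kind used in [3, 16].

**Lemma 1.** Let $0<\zeta\le s$ and $0<\beta<1$. Execute Algorithm 1 with
$$
q\ge40\sqrt{1+\alpha/s}\;\log\!\big(480\,n^4\beta^{-2}(1+\|W\|_2/\zeta)\big). \tag{5}
$$
Put $Y=Q(Q^\top WQ)_+Q^\top$ and $t=\max\{5\gamma/4,s\}$. With probability at least $1-\beta$,
$$
W\preceq\max(Y,t)+\zeta I. \tag{6}
$$

*Proof.* Let $\phi(x)=\mathsf T_q(1+2x/\alpha)$, so that $\phi(W)=\mathsf T_q(2B-I)$. We have $|\phi|\le1$ on $[-\alpha,0]$. For $x>0$ we have $\phi(x)=\cosh(qa(x))$, where $a(x)=2\operatorname{arsinh}\sqrt{x/\alpha}$ satisfies $xa'(x)=\sqrt{x/(x+\alpha)}$. Hence, whenever $x\ge s/4$ and $y\ge20x/19$,
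$$
\phi(y)\ge K\max_{[-\alpha,x]}|\phi|,\qquad K:=\tfrac12\exp\Big(\frac{q}{40\sqrt{1+\alpha/s}}\Big). \tag{7}
$$
Let $U$ contain $k$ orthonormal eigenvectors for the largest eigenvalues of $W$, and put $\Omega_1=U^\top\Omega$. By Lemma 3 (in the Appendix) and (5), with probability at least $1-\beta$,
$$
\nu:=\frac{\|\Omega\|_\infty\|\Omega_1^{-1}\|_\infty}{K}\le\frac{\zeta}{80n(\|W\|_2+\zeta)}.
$$
We work on this event and put $\ell=\max\{\lambda_k(W),s/2\}$.

We first show that $t\ge9\ell/8$. This is clear if $\ell=s/2$, so suppose $\ell=\lambda_k(W)$. A vector $v=\phi(W)\Omega c$ has norm at least $\phi(\ell)\|\Omega_1c\|_2$. In particular, these vectors make up the whole range of $Q$. By (7), the component of $v$ on eigenvalues at most $0.95\ell$ has norm at most $\nu\|v\|_2$. Every Ritz value is therefore at least $0.95\ell-2\nu^2\|W\|_\infty\ge0.9\ell$, and so $t\ge9\ell/8$.

Let $P=QQ^\top$, and let $E$ be the spectral projector of $W$ for $(t,\infty)$. Its range lies in that of $U$. Given a unit vector $x$ in this range, write $x=\phi(W)\tilde x$ with $E\tilde x=\tilde x$, and put $c=\Omega_1^{-1}U^\top\tilde x$. Then
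$$
\phi(W)\Omega c=x+\phi(W)(I-UU^\top)\Omega c.
$$
Since $\|\tilde x\|_2\le1/\phi(t)$, Ineq. (7) bounds the last term by $\nu$. Thus $\|(I-P)E\|_\infty\le\nu$.

Now set $\hat W=PWP$ and $\tilde W=WE+(I-E)\hat W(I-E)$. As $W$ commutes with $E$, we have $\|(\hat W-W)E\|_\infty\le2\nu\|W\|_\infty$. Consequently,
$$
\|\hat W-\tilde W\|_2=\|(\hat W-W)E+E(\hat W-W)(I-E)\|_2\le4\sqrt k\,\nu\|W\|_\infty\le\zeta.
$$
The block form of $\tilde W$ and non-expansiveness give
$$
W-tI\preceq(W-tI)_+\preceq(\tilde W-tI)_+\preceq(\hat W-tI)_++\zeta I.
$$
Finally, $Y=\hat W_+$ and $t>0$, so $tI+(\hat W-tI)_+=\max(Y,t)$. ∎

We can now bound the defect.

**Theorem 1 (Defect bound).** Execute Algorithm 1 as in Lemma 1. With probability at least $1-\beta$, every $X\succeq0$ of type $(r,\lambda,\omega)$ with $16r\le k$ and $4s\le\lambda$ satisfies
$$
\langle W-Z,X-Z\rangle\le\frac{5\,\tau(d)^2}{2k}+2s\,\tau(d)+\zeta\operatorname{Tr}X,\qquad d:=\|X-Z\|_2. \tag{8}
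$$

*Proof.* Assume (6). If $\gamma>0$, then $z_j(\theta_j-z_j)=\gamma^2/2-\gamma^4/(4\theta_j^2)$ lies in $[\gamma^2/4,\gamma^2/2]$ for every $j\le k$. If $\gamma=0$, this product is zero. In both cases,
$$
\langle W-Z,Z\rangle\ge k\gamma^2/4. \tag{9}
$$
Extend the columns of $QV$ to an orthonormal basis $v_1,\dots,v_n$, and set $\theta_j=z_j=0$ for $j>k$. In this basis $\max(Y,t)-Z$ is diagonal, with entries $m_j=\max\{\theta_j,t\}-z_j\in[0,t]$.

Let $X=\sum_{i=1}^nx_iu_iu_i^\top$ be an eigen-decomposition and put $w_{ij}=(u_i^\top v_j)^2$. The matrix $(w_{ij})$ is doubly stochastic, and
$$
\langle W-Z,X\rangle\le\sum_{i,j}w_{ij}x_im_j+\zeta\operatorname{Tr}X,\qquad d^2=\sum_{i,j}w_{ij}(x_i-z_j)^2. \tag{10}
$$
We claim that, for every $j$ and every $x\ge4s$,
$$
xm_j\le\tfrac32\gamma^2+\big(\tfrac54\gamma+2s\big)(x-2z_j)_+. \tag{11}
$$
If $\theta_j<t=s$, then $z_j\le x/4$, and so $xm_j\le2s(x-2z_j)$. In the other cases we use $xm_j\le2z_jm_j+t(x-2z_j)_+$ and check that $z_jm_j\le\frac34\gamma^2$. This is immediate if $z_j=0$ or $\theta_j\ge t$. The remaining case is $\gamma\le\theta_j<t=5\gamma/4$, where
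$$
z_jm_j\le\theta_j(t-\theta_j)+z_j(\theta_j-z_j)\le\gamma^2/4+\gamma^2/2.
$$
This proves (11).

Let $\mathcal I$ index the large eigenvalues in the definition of type, so that $|\mathcal I|\le r$. For $x>0$ and $z\ge0$ we have $(x-2z)_+\le\min\{|x-z|,(x-z)^2/x\}$. By (10) and the Cauchy–Schwarz inequality,
$$
\sum_{i\in\mathcal I}\sum_jw_{ij}(x_i-2z_j)_+\le\min\{\sqrt r\,d,\;d^2/\lambda\}.
$$
The indices outside $\mathcal I$ contribute at most $t\omega$ to the first sum in (10). Combining (9)–(11), the defect is at most
$$
\big(\tfrac32r-\tfrac14k\big)\gamma^2+\big(\tfrac54\gamma+2s\big)\tau(d)+\zeta\operatorname{Tr}X.
$$
The coefficient of $\gamma^2$ is at most $-5k/32$. Maximizing over $\gamma$ gives (8). ∎

The last two terms of (8) are controlled by the degree $q$. The first is the loss due to the rank, and it contains no spectral tail of $W$. When $\omega=0$ it is at most $5d^4/(2k\lambda^2)$. This fourth power produces the threshold $p=3$.

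## 4 Solving SDPs with Fixed-Rank Projections

### 4.1 A Primal-Dual Stage

We insert Algorithm 1 into a predictor-corrector iteration of the kind introduced by Chen and Teboulle [17] and Tseng [18]. The quartic bound is useful only near $X^*$, whereas individual iterates may move far away. When this happens we reset the proximal centre, and the resulting decrease in distance absorbs the defect.

> **Algorithm 2: One Primal-Dual Stage**
>
> **Input:** $X_0\succeq0$, $\mathcal AX_0$, $y_0$, radius $\delta$, step $\eta$, length $T$, and projection parameters $k,q,\alpha$.
> **Output:** $\bar X=\frac1T\sum_{i<T}Z_i$ and $\mathcal A\bar X$.
>
> Set $U_0=X_0$. For $i=0,\dots,T-1$:
>
> 1. $\hat y_i=\operatorname{prox}_{g^*/\eta}(y_i+\mathcal AU_i/\eta)$.
> 2. $W_i=\big(U_i-\eta(C+\mathcal A^*\hat y_i)\big)/(1+\eta\rho)$.
> 3. Obtain $Z_i$ by applying Algorithm 1 to $W_i$, with a fresh $\Omega$.
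> 4. $y_{i+1}=\hat y_i+(\mathcal AZ_i-\mathcal AU_i)/\eta$.
> 5. Set $U_{i+1}=Z_i$ if $\|Z_i-X_0\|_2\le3\delta$, and $U_{i+1}=X_0$ otherwise.

The map $\mathcal A$ is evaluated only at the rank-$k$ matrices $Z_i$, since its other values follow by linearity. If $k>n$, we use the exact projection in line 3, which trivially satisfies (8).

Given a type $(r,\lambda,\omega)$, a tolerance $\varepsilon>0$ and a dual radius $H>0$, put $\bar\tau=\tau(4\delta)$, assumed positive, and choose
$$
\eta=\min\Big\{\frac\delta H,\frac{\delta^2}\varepsilon\Big\}+\frac{20\bar\tau^2}{k\varepsilon},\qquad
T=\Big\lceil2+\frac{2H\delta}\varepsilon+\frac{40H^2\bar\tau^2}{k\varepsilon^2}\Big\rceil. \tag{12}
$$
With $\tilde\eta=\eta/(1+\eta\rho)$ and $G=\|C\|_\infty+R$, choose
$$
\alpha=\tilde\eta G,\qquad s=\min\Big\{\frac\lambda{32},\frac{\tilde\eta\varepsilon}{16\bar\tau}\Big\},\qquad
\zeta=\min\Big\{s,\frac{\tilde\eta\varepsilon}{8\sqrt n(\|X_0\|_2+\delta)}\Big\}. \tag{13}
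$$
Since $\hat y_i$ lies in the domain of $g^*$, we have $\|\hat y_i\|_2\le R$. Hence $W_i\succeq-\alpha I$ and $\|W_i\|_2\le\|X_0\|_2+3\delta+\sqrt n\,\alpha$. We take $q$ from (5), using this norm bound and failure probability $\beta/T$.

**Proposition 1.** Let $X^*$ be a solution of (1) of type $(r,\lambda,\omega)$, with $k\ge16r$ and $\|X_0-X^*\|_2\le\delta$. Execute Algorithm 2 with the parameters above. With probability at least $1-\beta$, every $y\in\partial g(\mathcal A\bar X)$ satisfies
$$
F(\bar X)-F(X^*)\le\Big(3+\frac{\|y-y_0\|_2^2}{H^2}\Big)\frac\varepsilon4+\frac{5\rho\omega^2}k. \tag{14}
$$
If $\omega=0$, then $q=\tilde{\mathcal O}\big(\sqrt{1+G\delta^2/(\lambda\varepsilon)}\big)$.

*Proof.* By conditioning on the past and taking a union bound, we may assume that (8) holds at every iteration. Write
$$
d_i=\|Z_i-X^*\|_2,\qquad\Delta_i=\langle W_i-Z_i,X^*-Z_i\rangle,\qquad e=\tilde\eta\varepsilon/4.
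$$
By (13), $2s\bar\tau+\zeta\operatorname{Tr}X^*\le e$. Using both bounds in the minimum in (4), Ineq. (8) gives
$$
\Delta_i\le\frac{5r}kd_i^2+\frac{2s}\lambda d_i^2+\frac{5\omega^2}k+e\le\frac38d_i^2+\frac{5\omega^2}k+e. \tag{15}
$$
We next show that
$$
\Delta_i-\tfrac12d_i^2\le\frac{5\bar\tau^2}k+e-\tfrac12\|U_{i+1}-X^*\|_2^2. \tag{16}
$$
If line 5 accepts $Z_i$, then $d_i\le4\delta$, and (16) follows from (8). Otherwise $d_i>2\delta$, so $d_i^2/8\ge\frac12\|X_0-X^*\|_2^2$, and (16) follows from (15).

Let $\mathcal L(X,y)=\langle C,X\rangle+\frac\rho2\|X\|_2^2+\langle y,\mathcal AX\rangle-g^*(y)$. Line 2 gives
$$
(1+\eta\rho)(W_i-Z_i)=U_i-Z_i-\eta(C+\mathcal A^*\hat y_i+\rho Z_i).
$$
Taking the inner product with $X^*-Z_i$ yields the identity
$$
\eta\big[\mathcal L(Z_i,\hat y_i)-\mathcal L(X^*,\hat y_i)\big]=\tfrac12\|U_i-X^*\|_2^2-\tfrac12\|U_i-Z_i\|_2^2+(1+\eta\rho)\big(\Delta_i-\tfrac12d_i^2\big). \tag{17}
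$$
Lines 1 and 4 give $\eta(y_i-y_{i+1})+\mathcal AZ_i\in\partial g^*(\hat y_i)$. Therefore, for every $y$ in the domain of $g^*$,
$$
\begin{aligned}
\eta\big[\mathcal L(Z_i,y)-\mathcal L(Z_i,\hat y_i)\big]&\le\eta^2\langle y_i-y_{i+1},\hat y_i-y\rangle\\
&\le\tfrac{\eta^2}2\big(\|y_i-y\|_2^2-\|y_{i+1}-y\|_2^2\big)+\tfrac12\|U_i-Z_i\|_2^2,
\end{aligned} \tag{18}
$$
where the second step uses $\eta\|y_{i+1}-\hat y_i\|_2\le\|U_i-Z_i\|_2$.

Add (17) and (18). Bound $\Delta_i-\frac12d_i^2$ by (16), and bound its multiple by $\eta\rho$ using (15). The distance terms then telescope. Since $\mathcal L(X^*,\hat y_i)\le F(X^*)$ and $\mathcal L(\cdot,y)$ is convex,
$$
\mathcal L(\bar X,y)-F(X^*)\le\frac{\delta^2}{2\eta T}+\frac{5\bar\tau^2}{k\eta}+\frac e{\tilde\eta}+\frac{\eta\|y-y_0\|_2^2}{2T}+\frac{5\rho\omega^2}k.
$$
Each of the first three terms is at most $\varepsilon/4$, and $T\ge2\eta H^2/\varepsilon$. For $y\in\partial g(\mathcal A\bar X)$ we have $\mathcal L(\bar X,y)=F(\bar X)$, which proves (14).

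If $\omega=0$, then $\bar\tau\le16\delta^2/\lambda$ and $\bar\tau^2\le k\delta^2$. Hence $\eta\le21\delta^2/\varepsilon$ and $\alpha/s=\mathcal O(G\delta^2/(\lambda\varepsilon))$. ∎

### 4.2 Convergence to the Exact Solution

We now restart on a halving schedule, as is standard under growth conditions [19]. For a target $0<\delta<D$, let $J=\lceil\log_2(D/\delta)\rceil$. Stage $j=0,\dots,J-1$ executes Algorithm 2 with
$$
\delta_j=2^{-j}D,\qquad\varepsilon_j=\mu(\delta_j/2)^p,\qquad H=R,\qquad y_0=0,
$$
and failure probability $\beta/J$. The first stage starts from the zero matrix, and each later stage starts from the preceding output.

**Theorem 2 (Upper bound).** Suppose Assumption 1 holds and $k\ge16r$. With probability at least $1-\beta$, the restarted method returns $\bar X\succeq0$ with
$$
\|\bar X-X^*\|_2\le\delta,\qquad F(\bar X)-F(X^*)\le\mu\delta^p.
$$
It takes $\mathcal O(T_{\rm exact}+T_{\rm rank})$ iterations, where
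$$
T_{\rm exact}=\begin{cases}\dfrac R{\mu\delta^{p-1}}+\log\dfrac{2D}\delta,&p>1,\\[2mm]\Big(1+\dfrac R\mu\Big)\log\dfrac{2D}\delta,&p=1,\end{cases}
\qquad
T_{\rm rank}=\frac{R^2}{k\mu^2}\times\begin{cases}\lambda^{-2}\delta^{4-2p},&p>2,\\ \lambda^{-2}\log(2+\lambda\sqrt r/\delta),&p=2,\\ r^{2-p}\lambda^{2-2p},&1<p<2,\\ r\log(2+D/\lambda),&p=1.\end{cases}
$$
An iteration in stage $j$ uses one evaluation each of $\mathcal A$, $\mathcal A^*$ and the proximal map, together with $\tilde{\mathcal O}\big(kn^2\sqrt{1+G\delta_j^{2-p}/(\mu\lambda)}\big)$ operations for the projection.

*Proof.* Suppose stage $j$ starts within $\delta_j$ of $X^*$. Subgradients of $g$ have norm at most $R$, so (14) bounds the objective error of its output by $\varepsilon_j$. By (2), this output is within $\delta_j/2$ of $X^*$. Induction and a union bound give the accuracy claims.

By (12), the length of stage $j$ is
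$$
\mathcal O\Big(1+\frac R{\mu\delta_j^{p-1}}+\frac{R^2}{k\mu^2}\min\big\{r\delta_j^{2-2p},\;\lambda^{-2}\delta_j^{4-2p}\big\}\Big).
$$
The two entries of the minimum agree at $\delta_j=\lambda\sqrt r$. On either side of this value they form a geometric sequence, and $\delta<\delta_j\le D$. Summing gives the iteration count. The projection cost follows from Proposition 1. ∎

For fixed $k$ and $p\le3$, the term $T_{\rm rank}$ grows no faster than $T_{\rm exact}$ as $\delta\to0$. Nothing has been assumed about the rank or the eigenvalues of a dual slack matrix, or about uniqueness of the multiplier.

### 4.3 SDP Examples

We first return to the SDLS problem of [1, 20],
$$
\min_{X\succeq0}\ \tfrac12\|X-C\|_2^2\quad\text{subject to}\quad\mathcal AX=b. \tag{19}
$$
By a multiplier we mean a vector $y^*$ such that the solution $X^*$ minimizes $\frac12\|X-C\|_2^2+\langle y^*,\mathcal AX-b\rangle$ over $X\succeq0$.

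**Corollary 1 (SDLS).** Suppose (19) has a multiplier of norm at most $R$, and its solution has type $(r,\lambda,0)$ and norm at most $D$. Let $k\ge16r$. With probability at least $1-\beta$, a PSD matrix within $\delta$ of $X^*$ is found in
$$
\mathcal O\Big(\frac R\delta+\frac{R^2}{k\lambda^2}\log\Big(2+\frac R\lambda\Big)+\log\frac{2D}\delta\Big)
$$
iterations. Each projection costs $\tilde{\mathcal O}\big(kn^2\sqrt{1+(\|C\|_\infty+R)/\lambda}\big)$ operations.

*Proof.* Up to a constant, $F(X)=\frac12\|X-C\|_2^2+R\|\mathcal AX-b\|_2$ has the form (1) with $\rho=1$. It dominates the Lagrangian at $y^*$ and agrees with it at $X^*$. Hence (2) holds with $p=2$ and $\mu=\frac12$. Apply Theorem 2, and use $\log(2+ab)\le\log(2+a)+b$ with $a=\sqrt rR/(k\lambda)$ and $b=k\lambda^2/(R\delta)$. ∎

The leading term $R/\delta$ is the guarantee of accelerated dual gradient ascent with full eigen-decompositions [21]. The same stage also accelerates smooth problems, such as PSD regression with a Huber loss.

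**Corollary 2 (Smooth penalties).** Suppose Assumption 1 holds with $p=2$, and let $k\ge16r$. Suppose also that $\nabla g$ is $L$-Lipschitz and $F(0)-F(X^*)\le\mu D^2$. With $\kappa=L/\mu$, the accuracy and success probability of Theorem 2 are reached, at the same cost per iteration, in
$$
\mathcal O\Big((1+\sqrt\kappa)\log\frac{2D}\delta+\frac{r\kappa}k\log\Big(2+\frac D\lambda\Big)\Big)
$$
iterations and one evaluation of $\nabla g$ per stage.

*Proof.* In stage $j$ use $y_0=\nabla g(\mathcal AX_0)$ and $H^2=20L\varepsilon_j$. Smoothness and optimality of $X^*$ give
$$
\|\nabla g(\mathcal AX)-\nabla g(\mathcal AX^*)\|_2^2\le2L\big(F(X)-F(X^*)\big)\qquad\text{for }X\succeq0.
$$
By induction, the objective error of $X_0$ is at most $4\varepsilon_j$. If $E$ denotes that of $\bar X$, then $\|y-y_0\|_2^2\le4L(E+4\varepsilon_j)$. Ineq. (14) gives $E\le\frac34\varepsilon_j+\frac1{20}(E+4\varepsilon_j)$, so $E\le\varepsilon_j$. The stage has length $\mathcal O\big(1+\sqrt\kappa+\frac\kappa k\min\{r,\delta_j^2/\lambda^2\}\big)$, and we sum as before. ∎

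When $\rho=0$, convergence in value needs neither low rank nor growth. Let $X^*$ be any solution with $\|X^*\|_2\le D$ and $\operatorname{Tr}X^*\le\omega$. For every $k\ge1$, one stage with type $(0,\infty,\omega)$ reaches objective error $\varepsilon$ in $\mathcal O(1+RD/\varepsilon+R^2\omega^2/(k\varepsilon^2))$ iterations. This recovers a trade-off of the type in [7, 8].

## 5 Lower Bounds

A *rank-$k$ method* knows $C$, the dimensions and all scalar parameters. In each iteration it may evaluate the following, in any order:

- $\mathcal AZ$ for one $Z\in\mathbb S_n$ of rank at most $k$;
- the full matrix $\mathcal A^*y$ for one $y$;
- $\operatorname{prox}_{\sigma g^*}(v)$ for one $v$ and one $\sigma>0$.

All other computation is free, the method may be randomized, and its output may have any rank. The method of Theorem 2 is of this kind. We allow $k=\infty$, which covers exact projections.

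**Theorem 3 (Lower bound).** For each $p\ge1$ there is $c>0$ with the following property. Let $r\ge1$, $4\delta\le\lambda\le D$ and $\mu D^{p-1}\le cR$. Suppose that a rank-$k$ method takes $T$ iterations and returns a matrix within $\delta$ of $X^*$ with probability at least $2/3$ on every problem (1) satisfying Assumption 1, in every dimension. Then
$$
T\ge c\Big(\frac R{\mu\delta^{p-1}}+\frac{R^2}{k\mu^2\lambda^2\delta^{2p-4}}\Big).
$$
This holds already for $C=0$, $\rho=0$ and solutions of rank one.

The proof starts from a problem whose optimal value is hard to certify, and plants a better rank-one point without changing the answers that the method sees.

Let $n=N+1$ and index coordinates from zero. For $X\in\mathbb S_n$, let $X'\in\mathbb S_N$ be obtained by deleting row and column zero, and let $x(X)\in\mathbb R^N$ be the off-diagonal part of column zero. Put
$$
h=2\delta,\qquad h'=h\sqrt{1-h^2/\lambda^2},\qquad\varepsilon_0=9\mu(8h)^p/R,\qquad w(X)=\big(\|X-\lambda e_0e_0^\top\|_2-2h\big)_+.
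$$
For a unit vector $\xi\in\mathbb R^N$, let $X_\xi=\lambda uu^\top$, where $u=(h'/h,\;h\xi/\lambda)$ is a unit vector. Then
$$
x(X_\xi)=h'\xi,\qquad X_\xi'=(h^2/\lambda)\xi\xi^\top,\qquad\|X_\xi-\lambda e_0e_0^\top\|_2=\sqrt2h.
$$
Since $h'\ge\sqrt3\,\delta$, we also have
$$
\|\xi-\tilde\xi\|_2\ge\sqrt2\quad\Longrightarrow\quad\|X_\xi-X_{\tilde\xi}\|_2\ge2h'>2\delta. \tag{20}
$$

**Lemma 2 (Planting a solution).** Assume the parameter conditions of Theorem 3 with $c\le1/18$. Let $\mathcal A$ have norm at most $3$, and let $g_0$ be convex and $3$-Lipschitz. Suppose that, for some $\varepsilon\in[\varepsilon_0,h]$,
$$
g_0(\mathcal AX)\ge\varepsilon+w(X)\qquad\text{for all }X\in\mathbb S_n. \tag{21}
$$
Define $g$ by $g^*(y)=\max\{g_0^*(y),\;\langle y,\mathcal AX_\xi\rangle-\varepsilon/2\}$. Then $F=\frac R9\,g\circ\mathcal A$ has the form (1) and satisfies Assumption 1 with $X^*=X_\xi$. Moreover, if $y=\operatorname{prox}_{\sigma g_0^*}(v)$ and
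$$
\langle y,\mathcal AX_\xi\rangle-g_0^*(y)\le\varepsilon/2, \tag{22}
$$
then $y=\operatorname{prox}_{\sigma g^*}(v)$.

*Proof.* The functions $g^*$ and $g_0^*$ have the same domain, so $g$ is $3$-Lipschitz. The map $\mathcal A/3$ and the penalty $\frac R9g(3\,\cdot)$ put $F$ in the form (1), with equivalent oracles. Also $g(\mathcal AX_\xi)\le\varepsilon/2$.

Write $d=\|X-X_\xi\|_2$ and consider the convex function
$$
\psi(X)=\frac\varepsilon2+\max\Big\{\frac{\varepsilon d}{8h},\;d-4h\Big\}.
$$
As $d\le4h+w(X)$, Ineq. (21) gives $\psi\le g_0\circ\mathcal A$. Let $\langle S,\cdot\rangle-a$ be an affine minorant of $\psi$. Since $g_0$ is finite everywhere, Fenchel duality provides $y$ with $\mathcal A^*y=S$ and $g_0^*(y)\le a$. In addition, $\langle y,\mathcal AX_\xi\rangle-a\le\psi(X_\xi)=\varepsilon/2$. Hence $g^*(y)\le a$, and the minorant lies below $g\circ\mathcal A$. It follows that $g\circ\mathcal A\ge\psi$, with equality at $X_\xi$.

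For $d\le8h$ we obtain $F(X)-F(X_\xi)\ge R\varepsilon_0d/(72h)\ge\mu d^p$. For $d\ge8h$ we obtain $F(X)-F(X_\xi)\ge Rd/18\ge\mu\min\{d,D\}^p$. This proves (2).

The last claim holds because $g^*\ge g_0^*$ everywhere, with equality at any $y$ satisfying (22). ∎

*Proof of Theorem 3.* We treat the two terms separately. In each part we construct a random instance and a simulated run of the method. The simulated output is within $\delta$ of $X_\xi$ with probability at most $1/2$. With probability at least $0.9$, the instance is admissible and the simulation agrees with the true run. Together these facts rule out success probability $2/3$ on every admissible instance.

**Part One: the term independent of the rank.** We use an alternating chain in the manner of Woodworth and Srebro [22]. Let $M=\lfloor h'/(2\varepsilon_0)\rfloor$. For small $c$, this integer is large and of order $R/(\mu\delta^{p-1})$. Suppose $T\le M/4$.

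Draw a uniformly random orthonormal family $v_1,\dots,v_M\in\mathbb R^N$, and put $\xi=M^{-1/2}\sum_iv_i$ and $a=h'/\sqrt M$. For $x\in\mathbb R^N$, write $x_i=v_i^\top x$ for $1\le i\le M$, and set $x_0=a$ and $x_{M+1}=0$. Define the links
$$
\ell_i(x)=\frac1{\sqrt M}\Big(x_{i-1}-x_i-\frac a{2(M+1)}\Big)_+,\qquad1\le i\le M+1.
$$
Let $g_{\rm odd}(x)=\max\{\sum_{i\text{ odd}}\ell_i(x),\;2\|x\|_2-2h\}$, and define $g_{\rm even}$ in the same way. Set
$$
\mathcal AX=(X,x(X),x(X)),\qquad g_0(X,x,\tilde x)=w(X)+g_{\rm odd}(x)+g_{\rm even}(\tilde x).
$$
Links of equal parity depend on orthogonal directions, so each of the two sums is $\sqrt2$-Lipschitz and is at most $h+\sqrt2\|x\|_2$. Thus $g_0$ is $3$-Lipschitz, and the links play no role when $\|x\|_2>6h$. Telescoping gives $\sum_i\ell_i(x)\ge h'/(2M)$. Lemma 2 therefore applies with $\varepsilon=h'/(2M)$.

In the simulation, answer the $j$-th proximal query using the function $g_j\le g_0$ that keeps only the links $i\le2j$. By induction, this query depends on the random family only through $v_1,\dots,v_{2j-2}$. By Moreau's identity, the answer to $(v,\sigma)$ is $y=v-\sigma z\in\partial g_j(z)$, where $z=\operatorname{prox}_{g_j/\sigma}(v/\sigma)$ is computed block by block.

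The odd block of $z$ depends only on $v_1,\dots,v_{2j-1}$, while the omitted odd links involve only later vectors. The same is true of the even block with $v_1,\dots,v_{2j}$. If a block has norm at most $6h$, its inner product with each later vector has conditional second moment at most $36h^2/(N-M)$. Hence, with probability tending to one as $N\to\infty$, we have $g_0(z)=g_j(z)$ at all $T$ queries.

On this event $y\in\partial g_0(z)$, so the answer is correct for $g_0$. Furthermore,
$$
\langle y,\mathcal AX_\xi\rangle-g_0^*(y)=g_j(z)+\langle y,\mathcal AX_\xi-z\rangle\le g_j(\mathcal AX_\xi)=0,
$$
because every link except the last vanishes at $h'\xi$. By (22), the answer is also correct for $g$.

Changing the signs of all $v_i$ with $i>2T$ preserves their distribution and the simulated output, and moves $\xi$ by at least $\sqrt2$. By (20), the simulation succeeds with probability at most $1/2$. We conclude that $T>M/4$.

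**Part Two: the price of the rank.** Let $N=\lfloor(h^2/(\lambda\varepsilon_0))^2\rfloor$. If $N<10^4k$, the second term of the theorem is bounded by a constant and Part One suffices. Otherwise $N$ is of order $R^2/(\mu^2\lambda^2\delta^{2p-4})$. Suppose $kT\le N/10^4$.

As in conditional gradient lower bounds [23], we use the fact that a low-rank matrix has small trace relative to its Frobenius norm. Here it is applied to dual certificates. Let $\xi$ be uniform on $\{\pm N^{-1/2}\}^N$. Independently, let $\Gamma:\mathbb S_N\to\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries in orthonormal bases. As $m\to\infty$, with probability tending to one, $\frac12\|S\|_2\le\|\Gamma S\|_2\le2\|S\|_2$ for all $S$.

Put $\varepsilon=h^2/(\lambda\sqrt N)$ and
$$
\mathcal AX=\big(X,\;\Gamma X',\;\operatorname{Tr}X'/\sqrt N\big),\qquad g_0(X,z,t)=w(X)+2\|z\|_2+|t-\varepsilon|.
$$
Since $\|X'\|_2\ge\operatorname{Tr}X'/\sqrt N$, Lemma 2 applies on the event above.

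In the simulation, answer all queries using $\mathcal A$ and $g_0$. This run is independent of $\xi$. Applying (20) to $\pm\xi$ shows that it succeeds with probability at most $1/2$.

Each proximal answer $y=(y^{(1)},y^{(2)},y^{(3)})$ lies in the domain of $g_0^*$, so $\|y^{(2)}\|_2\le2$. The first and third summands of $g_0$ vanish at $\mathcal AX_\xi$, and the conjugate of the second vanishes on its domain. Therefore
$$
\langle y,\mathcal AX_\xi\rangle-g_0^*(y)\le(h^2/\lambda)\,\xi^\top S\xi,\qquad S:=\Gamma^*y^{(2)},\quad\|S\|_2\le4.
$$
To obtain (22), it suffices to show that $\xi^\top S\xi\le1/(2\sqrt N)$.

Let $\mathcal Z$ be the span of the blocks $Z'$ of all matrices submitted to $\mathcal A$. Every element of $\mathcal Z$ has rank at most $kT$. Since $g_0$ does not depend on $\Gamma$, we may regard each $y^{(2)}$ as an additional query to $\Gamma^*$. By Lemma 4 (in the Appendix), the distances from all the matrices $S$ to $\mathcal Z$ tend to zero in probability as $m\to\infty$. With probability tending to one, they all satisfy
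$$
|\operatorname{Tr}S|\le4\sqrt{kT}+1\le\sqrt N/4.
$$
Conditional on $\Gamma$ and the simulated run, $\xi^\top S\xi$ has mean $\operatorname{Tr}S/N$ and variance at most $2\|S\|_2^2/N^2\le32/N^2$. By Chebyshev's inequality it exceeds $1/(2\sqrt N)$ with probability at most $512/N$. The union bound over all queries is $512T/N<0.06$. For large $m$, the instance is thus admissible and the simulation correct with probability at least $0.9$. Hence $T>N/(10^4k)$, which completes the proof. ∎

Theorems 2 and 3 together prove (3), since in this parameter range the logarithm in $T_{\rm exact}$ is dominated by its other term. For $p>3$, with the other parameters fixed, matching the order of exact projection requires $k$ to grow like $\delta^{3-p}$, and this growth suffices.

The penalties in Theorem 3 are more general than equality constraints. For deterministic methods, the additive term of Corollary 1 is necessary, up to its logarithm, for SDLS itself.

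**Proposition 2.** Let $R\ge4\lambda$. Consider problems (19) with a multiplier of norm at most $R$ and a rank-one solution with eigenvalue $\lambda$. A deterministic rank-$k$ method that knows $b$ and returns a matrix within $\lambda/2$ of the solution on all such problems needs at least $(R^2/(4\lambda^2)-2)/k$ iterations.

*Proof.* Let $n=\lfloor R^2/(4\lambda^2)\rfloor$ and suppose $kT\le n-2$. For a rank-one orthogonal projector $P$ and an isometry $\Gamma:\mathbb S_n\to\mathbb R^{n^2+T}$, put $C=0$ and
$$
\mathcal AX=\tfrac1{\sqrt2}\big(\Gamma(X-\langle X,P\rangle P),\;\operatorname{Tr}X/\sqrt n\big),\qquad b=\big(0,\lambda/\sqrt{2n}\big).
$$
Then $\mathcal A$ has norm at most one, and the only feasible matrix is $\lambda P$. The vector $y^*=\sqrt2\lambda(\Gamma(I-P),-\sqrt n)$ satisfies $\mathcal A^*y^*=-\lambda P$. It is therefore a multiplier, and $\|y^*\|_2\le2\lambda\sqrt n\le R$.

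We define $\Gamma$ gradually on the span $\mathcal Z$ of the queries to $\mathcal A$. Each new orthonormal direction is sent to a unit vector orthogonal to the previous images and to all previous adjoint queries. Queries are answered using this partial isometry and omitting the term in $P$. At the end, extend $\Gamma$ to $\mathbb S_n$ by the same rule.

All answers are correct for every $P=\xi\xi^\top$ with $\xi$ orthogonal to the ranges of the queried matrices, since then $P\perp\mathcal Z$. There are two orthogonal choices of $\xi$. Their solutions are $\sqrt2\lambda$ apart, so the output fails for one of them. ∎

## 6 Conclusion

We have shown that a shrunk randomized projection of fixed rank solves Problem (1) to arbitrary accuracy whenever Assumption 1 holds with $k\ge16r$. For $1<p\le3$, which includes SDLS, it achieves the optimal worst-case order of convergence of exact projection. For $p>3$ no fixed-rank method in our oracle model does so, and (3) gives the loss up to a constant.

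The restart schedule uses bounds on $R,D,\mu,\lambda,r$ and the exponent $p$. We have not optimized the constants or studied finite precision. The lower bounds count iterations rather than block products, and they use instances whose dimension depends on the accuracy. It remains open whether Proposition 2 extends to randomized methods, and whether the logarithm in $T_{\rm rank}$ at $p=2$ is necessary.

## References

1. M. Jones and J. Anderson, "Approximate projection onto the positive semidefinite cone using randomization," arXiv:2410.19208.
2. B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd, "Conic optimization via operator splitting and homogeneous self-dual embedding," *J. Optim. Theory Appl.*, 2016.
3. N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.
4. N. Rontsis, P. Goulart, and Y. Nakatsukasa, "Efficient semidefinite programming with approximate ADMM," *J. Optim. Theory Appl.*, 2022.
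5. K. Prakhya and Z. Wang, "Inexact PDHG for large-scale semidefinite programming," arXiv:2610.37998.
6. A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, and V. Cevher, "Scalable semidefinite programming," *SIAM J. Math. Data Sci.*, 2021.
7. A. Juditsky, F. Kılınç-Karzan, and A. Nemirovski, "Randomized first order algorithms with applications to $\ell_1$-minimization," *Math. Program.*, 2013.
8. G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization," *SIAM J. Optim.*, 2016.
9. D. Garber and A. Kaplan, "Low-rank extragradient methods for scalable semidefinite optimization," preprint, 2024.
10. L. Ding and B. Grimmer, "Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates," *SIAM J. Optim.*, 2023.
11. D. Garber, "Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity," preprint, 2025.
12. X. Jiang, "Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming," arXiv:2607.08035.
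13. Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls," *NeurIPS*, 2017.
14. D. Garber, T. Livney, and S. Sabach, "Faster projection-free augmented Lagrangian methods via weak proximal oracle," *AISTATS*, 2023.
15. H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," *Inf. Inference*, 2020.
16. C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NeurIPS*, 2015.
17. G. Chen and M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Math. Program.*, 1994.
18. P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, 2000.
19. V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, 2020.
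20. J. Malick, "A dual approach to semidefinite least-squares problems," *SIAM J. Matrix Anal. Appl.*, 2004.
21. A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Oper. Res. Lett.*, 2014.
22. B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
23. M. Jaggi, "Revisiting Frank-Wolfe: projection-free sparse convex optimization," *ICML*, 2013.

## 7 Appendix

We record two standard facts about Gaussian matrices.

**Lemma 3.** Let $\Omega\in\mathbb R^{n\times k}$ be standard Gaussian, and let $U\in\mathbb R^{n\times k}$ be fixed with orthonormal columns. With probability at least $1-\beta$,
$$
\|\Omega\|_\infty\|(U^\top\Omega)^{-1}\|_\infty\le3n^3/\beta^2.
$$

*Proof.* The matrix $U^\top\Omega$ is standard Gaussian. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$. By a union bound, all these norms are at most $2k/\beta$ with probability at least $1-\beta/2$, and then $\|(U^\top\Omega)^{-1}\|_\infty\le2k^{3/2}/\beta$. Markov's inequality gives $\|\Omega\|_2^2\le2nk/\beta$ with probability at least $1-\beta/2$. Multiplying the two norm bounds gives the result. ∎

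**Lemma 4.** Let $\Gamma:\mathbb S_N\to\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries in orthonormal bases. Suppose an adaptive procedure makes a bounded number of forward queries $Z\mapsto\Gamma Z$ and at most $K$ nonzero adjoint queries $y\mapsto\Gamma^*y$. If $\mathcal Z$ is the span of the forward queries, then
$$
\mathbb E\max_{y\text{ queried}}\frac{\operatorname{dist}(\Gamma^*y,\mathcal Z)^2}{\|y\|_2^2}\le\frac{KN^2}m.
$$

*Proof.* Fix the internal randomness of the procedure. Conditional on the answers at any time, consider the block of $\Gamma$ between the orthogonal complements of the forward and adjoint queries made so far. This block still has independent $\mathcal N(0,1/m)$ entries. Indeed, by induction and rotational invariance, each new query reveals at most one row or column of it.

Apply Gram–Schmidt to the adjoint queries in order, obtaining at most $K$ vectors $w_j$. The component of $\Gamma^*w_j$ orthogonal to the earlier forward queries is a row of the unrevealed block. Hence $\mathbb E\operatorname{dist}(\Gamma^*w_j,\mathcal Z)^2\le N^2/m$. By Cauchy–Schwarz, every adjoint query $y$ satisfies
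$$
\operatorname{dist}(\Gamma^*y,\mathcal Z)^2\le\|y\|_2^2\sum_j\operatorname{dist}(\Gamma^*w_j,\mathcal Z)^2.
$$
Taking expectations completes the proof. ∎
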